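# Achieving Fairness at Every Round in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial bandits in which each of $d$ arms must have received a prescribed fraction of the pulls, up to an additive tolerance, at the end of every round. The quotas may exhaust all available capacity. Our main result concerns rankings, bipartite matchings, paths and other 0/1 flows. For these actions, tolerance $(\log d)^{3/2+o(1)}$ is compatible with nearly minimax regret, for all feasible quotas and all horizons. The result rests on a rounding theorem: every doubly stochastic $n\times n$ matrix is tracked forever, within $(\log n)^{3/2+o(1)}$, by a sequence of permutation matrices. Published horizon-free bounds are polynomial in $n$, and $\Omega(\log n)$ is necessary. We also show that tolerance zero suffices for matroids, and that for an arbitrary action set learning costs at most a factor $O(\log d)$ over offline scheduling.

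## 1 Introduction

A bandit algorithm concentrates its pulls on the arms that appear best, which is unacceptable when the arms have entitlements. Patil, Ghalme, Nair and Narahari [1] therefore require that arm $e$ be pulled at least $\lfloor r_et\rfloor-\alpha$ times in the first $t$ rounds, for every $t$ and on every sample path. When one arm is pulled per round and every quota is below the equal share, they make any learner fair with $\alpha=0$.

In applications an action often consists of many arms. Consider a platform that assigns $n$ advertisements to $n$ slots and has promised each advertiser a share of each slot. Serving the pair that is furthest behind displaces other pairs. If the promises fill a slot, there is no spare capacity with which to compensate them. Li, Liu and Ji [2] obtain asymptotic fairness when several arms are pulled at once, and ask about richer structures such as matroids. We ask how much of the uniform guarantee of [1] survives for such structures.

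**Our contributions:** In Section 3 we give meta-algorithms that turn a learner into a fair algorithm, with the following tolerances.

| Actions | Tolerance, for all feasible quotas |
|---|---|
| Bases of a matroid | $0$ |
| Matchings, rankings, paths, 0/1 flows | $(\log d)^{3/2}(\log\log d)^{O(1)}$ |
| Any set with offline lag $D$ | $O(D\log d)$ |

In each case the leading term of the regret is within $O(\sqrt{\log d})$ of the minimax rate for semi-bandits.

The second row is the main result. Its difficulty is that the quotas may lie on many widely separated scales, each producing its own rounding error. We share the network among these scales using effective resistances and thin spanning trees.

Section 4 shows that the second row cannot be improved beyond $\Omega(\log d)$. We do not close the remaining gap, and we make no claim of polynomial running time. The proofs are in Section 5, and Section 6 compares the results with earlier work.

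## 2 The Model

### 2.1 The Combinatorial Problem

Let $E$ be a set of $d$ arms and $\mathcal A\subseteq\{0,1\}^E$ a set of actions, each with at most $m$ arms. Reward vectors in $[0,1]^E$ are drawn independently in each round from a fixed distribution with unknown mean $\mu$. The algorithm plays $a_t\in\mathcal A$, and observes and collects the rewards of its arms.

Write $N_t=a_1+\dots+a_t$ and $P=\operatorname{conv}\mathcal A$. A quota vector $r\ge0$ is *feasible* if $P_r=\{x\in P:x\ge r\}$ is nonempty.

A *network action set* has the form $\{a\in\{0,1\}^E:Ma=b\}$, where $M$ is the incidence matrix of a digraph with arc set $E$. Then $P=\{x\in[0,1]^E:Mx=b\}$. Examples are perfect bipartite matchings, rankings, and source–sink paths in an acyclic digraph.

### 2.2 Notion of Fairness

**Definition 1** [1]. An algorithm is *$\alpha$-fair* if $\lfloor r_et\rfloor-N_{t,e}\le\alpha$ for all $e$ and $t$, on every sample path.

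**Definition 2.** The *lag* of $\mathcal A$ is the least $D$ such that every $x\in P$ has an infinite sequence of actions with $\|N_t-tx\|_\infty\le D$ for all $t$.

### 2.3 Notion of Regret

**Definition 3.** Let $\mathrm{OPT}=\max_{x\in P_r}\langle\mu,x\rangle$. The *$r$-Regret* is $\mathcal R^r(T)=T\cdot\mathrm{OPT}-\mathbb E\langle\mu,N_T\rangle$.

For single-arm actions this differs from the definition in [1] by at most $d(\alpha+1)$.

## 3 A Framework for Fair Combinatorial Algorithms

We begin with the rounding theorem.

**Theorem 1.** *There is $\kappa=(\log d)^{3/2}(\log\log d)^{O(1)}$ such that the following hold for every network action set with $d$ arms.*

*(a) For every positive integer $L$, every integer vector $W\in LP$ is the sum of a sequence of $L$ actions with $\|N_t-tW/L\|_\infty\le\kappa$ for all $t\le L$.*

*(b) The lag is at most $\kappa$.*

Divide time into batches $j=0,1,\dots$ of length $L_j=2^j$. At the start of batch $j$, a black-box learner requests a point $x_j\in P_r$. The meta-algorithm then fixes the actions of the batch. It *tracks* $\bar x_j$ with error $D_0$ if, for every $t\le L_j$, the first $t$ actions of the batch pull each arm $e$ at least $t\bar x_{j,e}-D_0$ times.

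**Theorem 2.** *For every feasible $r$ there is a meta-algorithm with the following guarantees, whatever the learner.*

*(a) For the bases of a matroid, it is $0$-fair and tracks $\bar x_j=x_j$ with $D_0=2d^2$.*

*(b) For a network action set, it is $(2\kappa+1)$-fair and tracks $\bar x_j=x_j$ with $D_0=O(d^2\kappa)$.*

*(c) For any action set with lag $D$, put $k=\lceil4\log_2(12d)\rceil$ and $\gamma=6d/2^k$. The meta-algorithm is $2(k+1)D$-fair and tracks $\bar x_j$ with $D_0=4D$. Here $\bar x_j=x_j$ for $j<k$, and $\bar x_j=(1-\gamma)x_j+\gamma\bar x_{j-k}$ afterwards.*

We instantiate the learner as follows. Let $E_+$ contain the arms that do not vanish identically on $P_r$.

> **Barrier learner.** Put $\nu_j=\sqrt{mL_j\ln(6d)/d}$ and $\eta_j=20(\nu_j+D_0)/L_j$. Let $\hat\mu_j$ be the empirical means from batch $j-1$, with value zero for unobserved arms and $\hat\mu_0=0$. Request
> $$x_j=\arg\max_{x\in P_r}\ \langle\hat\mu_j,x\rangle+\eta_j\sum_{e\in E_+}\ln x_e.$$

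**Theorem 3.** *With this learner, in cases (a) and (b), for all $T\ge2$,*
$$\mathcal R^r(T)=O\big(\sqrt{mdT\ln(6d)}+dD_0\log T\big).$$
*In case (c) the same holds with $T^{1/4}$ in place of $\log T$.*

The constants are absolute. In particular, they do not depend on any slack in the quotas.

## 4 Cost of Fairness

Even without quotas, the worst-case regret on paths is $\Omega(\sqrt{mdT})$ [3]. Thus Theorem 3 loses at most $O(\sqrt{\log d})$ in its leading term.

The tolerance has an unavoidable cost, which follows from Schmidt's theorem on irregularities of distribution.

**Proposition 4.** *For perfect matchings of $K_{n,n}$, there is a feasible $r$ for which every $\alpha$-fair sequence has $\alpha=\Omega(\log n)$.*

At a single known horizon $T$, tolerance zero is possible: round $Tx$ to an integer flow and decompose it. The cost therefore comes from asking for fairness at every round.

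## 5 Proof of Theoretical Results

### Proof of Theorem 1

A *circulation* is a real vector in the kernel of the incidence matrix. Cycles are simple and are identified with their signed incidence vectors. We use two standard facts.

- **(F1)** A flow with integer excesses is a convex combination of its *roundings*. These are flows with the same excesses in which every value is rounded up or down to an integer.
- **(F2)** A circulation is a nonnegative combination of at most $d$ cycles that agree with it in sign. If it is integral, the coefficients can be taken integral.

**Lemma 1.** *Let $v\ge0$ be an integer circulation in a digraph $G$ with at most $d$ arcs. There is a nondecreasing map $Y$ from $[0,1]$ to integer circulations with $Y(0)=0$, $Y(1)=v$ and*
$$\|Y(s)-sv\|_\infty\le\kappa'=(\log d)^{3/2}(\log\log d)^{O(1)}.$$

We first deduce the theorem from the lemma.

Part (a) holds with error $\lceil\log_2L\rceil$ by *plain halving*. Put $L'=\lfloor L/2\rfloor$ and take a rounding $W'$ of $L'W/L$. Then $W'\in L'P$ and $W-W'\in(L-L')P$. Recurse on both parts; each depth adds at most one to the error.

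To remove the dependence on $L$, let $x=W/L$. By Carathéodory's theorem, some action $a$ has weight at least $1/(d+1)$ in a representation of $x$. Hence $\|x-a\|_\infty\le1-1/(d+1)$.

Reverse the arcs of $a$, so that $W-La$ becomes a nonnegative circulation, and apply Lemma 1. After restoring signs, $Z_t=ta+Y(t/L)$ is integral and satisfies
$$MZ_t=tb,\qquad Z_0=0,\qquad Z_L=W,\qquad\|Z_t-tx\|_\infty\le\kappa'.$$
Let $K=\lceil2\kappa'(d+1)\rceil$. If $t'-t\ge K$, each coordinate of $Y$ moves between these times by at most
$$(t'-t)\Big(1-\frac1{d+1}\Big)+2\kappa'\le t'-t.$$
It moves downwards on $a$ and upwards elsewhere, so $Z_{t'}-Z_t\in(t'-t)P$.

Cut $[0,L]$ into blocks of length between $K$ and $2K$, or use one block if $L<K$. Plain halving in each block gives (a) with error $\kappa'+O(\log d)$.

For (b), apply (a) to a rounding of $Lx$ for every $L$. This adds at most one to the error, and König's lemma gives an infinite sequence. $\square$

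### Proof of Lemma 1

We may enlarge $d$ to a sufficiently large power of two.

Write $v$ as an integer combination of at most $d$ directed cycles. Group the coefficients into the ranges $[d^{6i},d^{6i+6})$. It suffices to treat the even and odd values of $i$ separately and add the two resulting maps.

For one parity, let $\rho_1>\dots>\rho_q$ be the lower ends of the occupied ranges. Let $E_\ell$ be the union of the cycles with coefficient at least $\rho_\ell$, let $E_0=\emptyset$, and discard arcs outside $E_q$. We call $J_\ell=E_\ell\setminus E_{\ell-1}$ *level $\ell$*. Each component of $E_\ell$ is strongly connected, and
$$\rho_{\ell-1}\ge d^{12}\rho_\ell,\qquad \rho_\ell\le v_e\le d^7\rho_\ell\quad(e\in J_\ell).\tag{1}$$
Write $V(S)$ for the circulations supported on $S$, and $G/S$ for the contraction of $S$. Isolated vertices count as components.

We will make the levels integral in the order $q,\dots,1$, routing each level's errors through the faster arcs $E_{\ell-1}$. Lemmas 2–4 bound the capacity needed for this. Lemma 5 deals with the jumps made by levels that are already integral.

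For weights $w>0$, put $|w|=\sum_ew_e$ and $\|g\|_w^2=\sum_ew_eg_e^2$. If arc $j$ lies on a cycle in $S$, let
$$R_w(j,S)=\min\{\|g\|_w^2:g\in V(S),\ g_j=1\}.$$
This quantity is nondecreasing in $w$. By (F2), its minimizer is a convex combination of cycles through $j$, so it has $\|g\|_\infty\le1$.

A *chain* is a sequence of such pairs $(j_i,S_i)$ with $S_{i+1}\subseteq S_i\setminus\{j_i\}$.

**Lemma 2.** *At most $3|w|/\rho$ pairs in a chain have $R_w\ge\rho$. Consequently, the sum of $R_w$ over a chain is at most $3(1+\ln d)|w|$.*

*Proof.* The pairs with $R_w\ge\rho$ form a chain, say of length $n$. Build nested maximal forests of the sets $S_i\setminus\{j_i\}$. The fundamental cycle $C_i$ of $j_i$ lies in $S_i$, and all later cycles lie in $S_i\setminus\{j_i\}$. So $C_i$ has squared $w$-distance at least $\rho$ from the span of the later cycles.

The matrix $C$ with these rows is totally unimodular. The Cauchy–Binet formula gives
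$$\rho^n\le\det\big(C\operatorname{diag}(w)C^{\mathsf T}\big)\le\sum_{|I|=n}\prod_{e\in I}w_e\le\frac{|w|^n}{n!}\le\Big(\frac{3|w|}n\Big)^n.\qquad\square$$

**Lemma 3.** *For each level $\ell$, the vertices can be partitioned into classes $X$, with capacity vectors $c_X\ge0$, so that the following hold. Here $J_X$ is the set of arcs of $J_\ell$ with both ends in $X$.*

*(a) Every circulation of $G/E_{\ell-1}$ supported on $J_\ell$ is the sum of its restrictions to the sets $J_X$, and these restrictions are circulations.*

*(b) Any two vertices of $X$ in the same component of $E_{\ell-1}$ are joined within that component by a unit flow $g$ with $|g|\le c_X$.*

*(c) For every arc $e$, the sum of $c_X(e)^2$ over all classes of all levels is $O(\log d)$.*

*Proof.* Choose a forest $\mathcal T$ that contains a maximal forest of every $E_\ell$. Let $G_\ell=E_{\ell-1}\cup(\mathcal T\cap J_\ell)$, and call the other arcs of $J_\ell$ *chords*.

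A *link* of level $\ell$ is a pair of distinct vertices together with a unit flow $g$ between them in $G_\ell$, where $|g|\le1$. A system of links is *feasible* if the ends of every chord are connected by links of its level. We seek a feasible system that loads every arc lightly.

*Step 1: every weighting admits a cheap system.* Fix resistances $w$. At each level, call a chord *open* if its ends are not yet connected by links. Repeatedly take two ends of open chords that lie in different link components and have the least effective resistance in $G_\ell$. Join them by the electrical flow. Its cost $\|g\|_w^2$ equals that resistance. At most $2d$ links are created in total.

Fix $\rho>0$, and consider the first step at level $\ell$ with cost at least $\rho$. Suppose that $n$ link components then contain ends of open chords. Fewer than $n$ steps remain, including this one.

The open chords form a graph on these $n$ components with no isolated vertex. Take a spanning forest of nontrivial stars. It consists of $n'\ge n/2$ chords $j_i$, each with an end $u_i$ in its own leaf component. Let $U$ be the set of all their ends. Each $u_i$ has resistance at least $\rho$ to every other point of $U$.

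Reduce $G_\ell$ to the equivalent electrical network on $U$, with conductances $\omega_{uv}$. Foster's theorem [4] gives
$$\sum_{\{u,v\}}\omega_{uv}R_{\rm eff}(u,v)\le|U|\le2n'.$$
Therefore $\sum_i\sum_v\omega_{u_iv}\le4n'/\rho$. At least $n'/2$ of the vertices $u_i$ thus have conductance at most $8/\rho$ to $U\setminus\{u_i\}$.

A circulation on $G_\ell\cup\{j_1,\dots,j_{n'}\}$ with value one on $j_i$ sends a unit flow through $G_\ell$ between $u_i$ and $U\setminus\{u_i\}$. For the vertices just found, Thomson's principle shows that its energy is at least $\rho/8$. Deleting their chords one at a time gives a chain of at least $n/4$ pairs with $R_w\ge\rho/8$.

These chains concatenate in decreasing order of level. By Lemma 2, at most $96|w|/\rho$ links in all cost at least $\rho$. The total cost is therefore at most $K|w|$, where $K=96(1+\ln2d)$.

By the minimax theorem, there is a finite mixture of feasible systems in which $\sum g_e^2$ has expectation at most $K$ for every arc $e$.

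*Step 2: rounding the mixture.* Regard its links as edges of a multigraph, with a separate copy of the vertices for each level. Give link $A$ the probability $x_A$ of its system and the load vector $a_A=(g_e^2)_e$. Consider the constraints that $0\le x\le1$ and that every cut separating the ends of a chord has $x$-weight at least one. They hold initially. Put
$$\varphi(x)=\tfrac15\ln(1+x),\qquad\Psi=\sum_e\exp\Big(p_e+\sum_Aa_A(e)\varphi(x_A)\Big),$$
with $p=0$ initially. Then $\Psi\le d\exp(K/5)$.

Repeatedly minimize $\Psi$ subject to the constraints, discard isolated vertices, and perform the first applicable operation:

1. Delete a loop or an edge with $x_A=0$.
2. If $x_A\ge1/20$, select and contract $A$, and add $\varphi(1/20)a_A$ to $p$.
3. Delete a vertex of degree one.
4. At a vertex of degree two, replace its edges by one edge representing both. Give it the smaller $x$-value and the coordinatewise maximum of their loads.

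The vertices in operations 3 and 4 have weighted degree below one, so they are not ends of open chords. Thus each operation preserves the constraints, reduces the number of edges, and does not increase $\Psi$.

Suppose that $n>0$ edges remain and no operation applies. By Jain's uncrossing lemma [5], the tight cut constraints are spanned by those of a laminar family of tight sets. At most $2n/3$ of these sets contain a vertex outside all their children, since every degree is at least three. The other sets have at least two children, so there are fewer of them than minimal sets. Each minimal set meets at least 20 edges, so there are at most $n/10$ minimal sets.

Hence $x$ can move in both directions within a subspace of dimension at least $7n/30$. By minimality, the Hessian of $\Psi$ is positive semidefinite on this subspace.

The Hessian has the form $B-\Lambda$, with $B$ positive semidefinite and $\Lambda$ positive diagonal. Since $(\varphi')^2=|\varphi''|/5$ and $a_A\le1$, we have $B_{AA}\le\Lambda_{AA}/5$. Thus $\Lambda^{-1/2}B\Lambda^{-1/2}$ has at most $n/5$ eigenvalues that are at least one. This contradicts $7n/30>n/5$.

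The process therefore ends with no edges, and the selected links form a feasible system. All links represented by one selected edge lie in the same link component. Consequently,
$$\sum_{\text{link components}}\ \max_{g\text{ in the component}}g_e^2\ \le\ \frac{p_e}{\varphi(1/20)}\ \le\ \frac{\ln d+K/5}{\varphi(1/20)}.\tag{2}$$

*Step 3: the classes.* The arcs of $\mathcal T\cap J_\ell$ are bridges of $G_\ell$, so a link has flow $0$ or $\pm1$ on each. For every selected link, declare equivalent its ends and the ends of all such bridges it crosses. Take the classes of the generated equivalence relation. Let $c_X$ be the maximum of $|g|$ over the links in $X$, or zero if there are none.

Then (2) gives (c). Every cut of $G_\ell$ that separates $X$ has $c_X$-capacity at least one, which gives (b) by max-flow min-cut.

For (a), every arc of $\mathcal T\cap J_\ell$ on a chord's fundamental cycle is crossed by one of the links connecting that chord's ends. So each fundamental cycle of level $\ell$ in $G/E_{\ell-1}$ lies in one $J_X$. These cycles span the circulations in question. $\square$

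The next lemma uses two published results.

- **Splitting off** [6]. In an Eulerian multigraph, the edges at any vertex can be paired and shortcut without changing the edge-connectivity between any two other vertices.
- **Thin trees** [7]. There is $\theta=(\log\log d)^{O(1)}$, with $\theta\ge1$, such that every $k$-edge-connected multigraph on at most $2d$ vertices has a spanning tree containing at most a $\theta/k$ fraction of every cut.

**Lemma 4.** *For $z\in V(E_\ell)$ there are independent mean-zero random circulations $y_X$, one for each class of level $\ell$, with the following properties.*

- *$y_X$ is bounded by $1$ on $J_X$ and by $4\theta c_X$ on $E_{\ell-1}$, and vanishes elsewhere.*
- *Adding $y_X$ rounds $z$ up or down on each arc of $J_X$.*
- *For each component of $E_{\ell-1}$, it also rounds the total of $z$ over the arcs of $J_X$ with head in that component.*

*Proof.* Fix $X$ and a component $u$ that meets it. Replace each arc $e$ of $u$ by $2\lceil nc_X(e)\rceil$ undirected edges, with $n$ so large that this number is at most $4nc_X(e)$. Split off all vertices outside $X$.

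By Lemma 3(b), the result is $2n$-edge-connected. Its edges represent edge-disjoint trails. A thin tree $T_u$ on $X\cap u$ therefore satisfies
$$|T_u\cap\delta(S)|\le2\theta\,c_X(\delta(S))\tag{3}$$
for every cut $\delta(S)$ of $u$.

Form an auxiliary network from two rooted copies of every $T_u$, with an arc joining the two roots. Each arc of $J_X$ runs from the second copy of its tail to the first copy of its head. By Lemma 3(a), the values of $z$ on $J_X$ extend to a circulation of this network. Round it without bias using (F1), and let $y_X$ be the change on $J_X$. The arcs between roots give the third property.

The excesses created in $u$ can be routed on $T_u$ with at most two units per edge. By (3) and max-flow min-cut, they can be routed in $u$ within $4\theta c_X$. This extends $y_X$ to a circulation.

It remains to make the extension unbiased. For a cut $\delta(S)$ of $u$, the excess in $S$ varies over the outcomes within an interval of length at most $2|T_u\cap\delta(S)|$, because each auxiliary arc takes at most two consecutive values. So the *difference* between the excesses of any two outcomes can also be routed within $4\theta c_X$. Choose these routings antisymmetrically in the pair of outcomes, and average over the second outcome. The resulting extension has mean zero and obeys the same bound. $\square$

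Call a directed cycle *tame* if its image in every $G/E_i$ is empty or a directed cycle. Every directed cycle of $G/E_{\ell-1}$ within $J_\ell$ lifts to a tame cycle in $E_\ell$. To see this, undo the contractions one level at a time, crossing each strongly connected component by a simple directed path. We also regard $0$ as tame, and put $E_{q+1}=E_q$.

**Lemma 5.** *There are convex sets of circulations $Q_1,\dots,Q_{q+1}$, bounded in maximum norm by $\kappa_1=O(\log^{3/2}d)$, with $0\in Q_{q+1}$ and the following property. If $i<\ell$, $p\in Q_\ell$, and $C\in V(E_\ell)$ is tame, then*
$$p\pm C/2\in Q_i+V(E_{i-1}).$$

*Proof.* Consider a game with positions $(\ell,p)$. The adversary chooses $i<\ell$, a tame $C\in V(E_\ell)$ and a sign. The player then moves to some $(i,p')$ with $p'\in p\pm C/2+V(E_{i-1})$. The game ends at level one, and the player wins if $\|p\|_\infty\le\kappa_1$ throughout.

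Let $Q_\ell$ consist of the winning $p$ at level $\ell$. These sets are convex by induction on $\ell$, and they have the displayed property. It remains to win from $(q+1,0)$.

Write $p$ as the sum of two accounts, used in alternate moves. Each account is a circulation $f$ with weights $w$, initially $f=0$ and $w=\mathbf1$. With $\lambda^{-2}=6(1+\ln d)$, we maintain
$$\Phi=\sum_e\cosh(\lambda f_e)/w_e\le d.$$
After a move to level $i$, minimize that account's $\Phi$ over $f+V(E_{i-1})$. At its next use, the game is at some level $\ell\le i-1$. The gradient of $\Phi$ is then orthogonal to $V(E_\ell)$, as it also is at the first use.

Suppose the adversary now chooses $i'$ and $C$. If $C\in V(E_{i'-1})$, nothing needs to be added. Otherwise let $S=E_{i'-1}\cup\operatorname{supp}C$, and choose $j\in S\setminus E_{i'-1}$. Since $C$ is tame, the minimizer $g$ for $R_w(j,S)$ is congruent to $C$ modulo $V(E_{i'-1})$.

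Add $\pm g/2$ to $f$, and multiply each $w_e$ by $1+\lambda^2g_e^2$. For $|b|\le1/4$,
$$\cosh(a+b)\le(1+b^2)(\cosh a+b\sinh a).$$
The first-order terms sum to zero, so $\Phi$ does not increase.

The pairs $(j,S)$ used by one account form a chain, and its weights only increase. Lemma 2 gives $|w|\le d+|w|/2$. Hence $\cosh(\lambda f_e)\le2d^2$, and we can take $\kappa_1=2\lambda^{-1}\ln(4d^2)$. $\square$

**Completing the proof of Lemma 1.** Define
$$\sigma_\ell=\mathbf1_{J_\ell}+16\theta^2\sum_{X\text{ of level }\ell}c_X^2,\qquad h=\log_2(2d^{10}),\qquad\lambda=\frac1{\theta\sqrt{h+2}}.$$
For $0\le i\le h+2$, call a circulation $f$ *$(\ell,i)$-good* if
$$\sum_e\cosh(\lambda f_e)\exp\Big(-\lambda^2\Big[i\sigma_\ell(e)+(h+2)\sum_{k>\ell}\sigma_k(e)\Big]\Big)\le d.$$
These sets are convex and increase with $i$. Being $(\ell,h+2)$-good is the same as being $(\ell-1,0)$-good. By Lemma 3(c), every good vector has maximum norm at most $\kappa_0=O(\theta\log^{3/2}d)$. We take $d$ large enough that $2(\kappa_0+\kappa_1)\le d$.

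Hoeffding's lemma gives the following.

**Observation 1.** *Let $f$ be $(\ell,i)$-good, with $i<h+2$. Let $y$ be a sum of independent mean-zero random circulations whose squared coordinatewise bounds sum to at most $\sigma_\ell$. Then $f+y$ is $(\ell,i+1)$-good for some outcome.*

In particular, this applies to Lemma 4. By (F1), a circulation that is integral outside $E_\ell$ is an integer circulation plus an element of $V(E_\ell)$. One application of Lemma 4 therefore makes it integral outside $E_{\ell-1}$.

Put $\beta_\ell=\min(1,d/\rho_\ell)$, $\tau_\ell=2^{-h-1}\beta_\ell$ and $\tau_{q+1}=1$. These are powers of two, and (1) gives $\beta_\ell\le\tau_{\ell+1}$.

After stage $\ell$, every multiple $s\in[0,1]$ of $\tau_\ell$ will be an *event*. It carries a birth stage $\ell(s)\ge\ell$, a tame cycle $C_s\in V(E_{\ell(s)})$, and circulations $f_s$ and $p_s$. Its values before and after the jump are
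$$Y_s^\pm=sv+f_s+p_s\pm C_s/2.$$
We maintain three conditions:

1. $f_s$ is $(\ell,h+2)$-good, and $p_s\in Q_{\ell(s)}$.
2. Outside $E_{\ell-1}$, the vectors $Y_s^\pm$ are integral, and $Y_s^+=Y_{s'}^-$ for consecutive events $s<s'$.
3. At $s=0$ and $s=1$, we have $f_s=p_s=C_s=0$.

We start with the events $0$ and $1$, born at stage $q+1$. For stage $\ell$, write $F=E_{\ell-1}$.

*Old events.* Modify each $f_s$ by Lemma 4 and Observation 1, so that $Y_s^\pm$ become integral outside $F$ and $f_s$ is $(\ell,1)$-good. No change is needed at $0$ or $1$.

*Blocks.* Fix consecutive old events $s<s'$. By Lemma 5, choose $p(s),p(s')\in Q_\ell$ congruent modulo $V(F)$ to $p_s+C_s/2$ and $p_{s'}-C_{s'}/2$, respectively. Interpolate affinely to define $p(t)\in Q_\ell$. Likewise interpolate $f(t)$ between $f_s$ and $f_{s'}$, and write
$$Z(t)=tv+f(t)+p(t).$$
This vector is constant and integral outside $E_\ell$. At each interior multiple of $\beta_\ell$, modify $f(t)$ so that it is $(\ell,2)$-good and $Z(t)$ is integral outside $F$.

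The increment $I$ of $Z$ over a block of length $\beta_\ell$ is now an integer circulation of $G/F$ supported on $J_\ell$. If $\beta_\ell=d/\rho_\ell$, then
$$\beta_\ell v_e\in[d,d^8]\quad\text{and}\quad|I_e-\beta_\ell v_e|\le2(\kappa_0+\kappa_1)\le d.$$
Otherwise $\rho_\ell=1$, the only block is $[0,1]$, and $I=v$ on $J_\ell$. In both cases $I\ge0$ and $\|I\|_1\le2d^9$.

*Splitting.* Bisect each block to depth $h$. At a midpoint, set $f$ equal to the average of its endpoint values plus a vector $y$ chosen by Observation 1. The two new increments are $I/2\pm y$ outside $F$.

For the first $\log_2(2d^9)$ depths, take $y$ from Lemma 4, applied to half the increment of $Z$. Both new increments are nonnegative and integral. The flow of each class through each vertex of $G/F$ is halved, up to rounding. After these depths it is at most one, so each class contributes vertex-disjoint directed cycles. There are at most $d$ cycles in total.

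By Lemma 3(b), each such cycle $C$ of class $X$ extends to a circulation $\hat C$ that is bounded by $c_X$ in the components it visits and vanishes in the others. Thus $\sum_C\hat C^2\le\sigma_\ell$.

For the remaining $\log_2d$ depths, pair up the cycles. Let $y$ be the sum of the terms $\pm(\hat C-\hat C')/2$ over the pairs, together with $\pm\hat C/2$ for an unpaired cycle, with independent signs. Observation 1 applies, and the number of cycles is halved, up to rounding. Each final interval therefore has at most one cycle as its increment.

*New events.* Make each new endpoint an event with $C_t=0$. Make the midpoint of each final interval an event whose cycle is a tame lift of that interval's increment, with $f_t$ the average of the endpoint values. All these events have birth stage $\ell$ and $p_t=p(t)$. Conditions 1–3 now hold.

After stage one, the values $Y_s^\pm$ define a nondecreasing step function of integer circulations from $0$ to $v$. Its error is at most $\kappa_0+\kappa_1+1/2$ on either side of an event, and is affine between events. Adding the two parities proves Lemma 1 with $\kappa'=O(\theta\log^{3/2}d)$. $\square$

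### Proof of Theorem 2

**(a) Matroids.** By the proof of Theorem 3.1 in [8], every rational point of a matroid base polytope is tracked with error below one by a sequence of bases. Adding dummy elements extends this to the independence polytope. Approximating $r$ from below and applying König's lemma gives independent sets $B_t^\circ$ whose counts satisfy
$$\lfloor r_et\rfloor\le N^\circ_{t,e}<r_et+1.$$

Let $X_t\ge tr$ be the sum of the requests in force during the first $t$ rounds. In round $t$, first take the arms $e\in B_t^\circ$ with $N_{t-1,e}<N^\circ_{t,e}$, which we call *forced*. Complete them greedily to a basis, in increasing order of $N_{t-1,e}-X_{t,e}$. Then $N_t\ge N_t^\circ$, so the algorithm is $0$-fair.

We claim that the surplus $s=N_t-X_t$ always satisfies $s(S)\le|S|(2d-|S|)$ for all $S\subseteq E$. At a first violation, choose $S$ with the largest excess and put $k=|S|$. Maximality gives $s_e\ge2d-2k+1\ge1$ on $S$, and $s_e\le2d-2k-1$ elsewhere.

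Forced arms have surplus below one. So $S$ contains no forced arm, and it came last in the greedy order. The basis therefore used only $\operatorname{rank}(E)-\operatorname{rank}(E\setminus S)$ arms of $S$. Every point of $P$ gives $S$ at least that weight. Thus $s(S)$ did not increase in this round, a contradiction.

Since $s(E)=0$, we obtain $\|s\|_\infty\le d^2$, which gives the tracking bound. This argument also allows the request to change in every round.

**(b) Networks.** Let $x^\circ$ be the average of $2d$ points of $P_r$, one maximizing and one minimizing each coordinate. Every $x\in P_r$ satisfies $x_e\le2dx_e^\circ$ and $1-x_e\le2d(1-x_e^\circ)$. Fix a sequence for $x^\circ$ from Theorem 1(b), and let $W_j^\circ$ be its counts in batch $j$.

Put $\epsilon_j=(2\kappa+2)/L_j$. Call arm $e$ *frozen* in batch $j$ if $x_e^\circ\notin[\epsilon_j,1-\epsilon_j]$.

We seek $x'_j\in P_r$ that equals $x^\circ$ on frozen arms and lies in $[\epsilon_j,1-\epsilon_j]$ on the others. Each coordinate of $x_j$ needs to move at most $2d\epsilon_j$ towards $x^\circ$. Decompose $x^\circ-x_j$ by (F2). For each arm, take just enough of the cycles through it to make its required move, and then use each cycle to the largest extent requested.

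The resulting $x'_j$ lies coordinatewise between $x_j$ and $x^\circ$. It therefore belongs to $P_r$ and has the required properties. Moreover, $\|x'_j-x_j\|_\infty\le2d^2\epsilon_j$.

Let $U_j$ be a rounding of the circulation $\sum_{i\le j}L_i(x'_i-x^\circ)$, with $U_{-1}=0$, and put
$$W_j=W_j^\circ+U_j-U_{j-1}.$$
A frozen arm was frozen in all earlier batches, so $W_j=W_j^\circ$ on it. Also $\|W_j-L_jx'_j\|_\infty\le2\kappa+2$, so $0\le W_j\le L_j$ on the other arms. Hence $W_j\in L_jP$, and we play it in the order given by Theorem 1(a).

At batch ends, $N_t\ge tr-\kappa-1$. Within a batch we lose at most another $\kappa$. The tracking error is at most $(2d^2+1)(2\kappa+2)+\kappa$.

**(c) Arbitrary action sets.** For $z\in P$, define $\|y\|_z=\inf\{s>0:z\pm y/s\in P\}$. If $x\in\beta z+(1-\beta)P$, then $\|y\|_x\le\|y\|_z/\beta$.

**Observation 2.** *For every $z\in P$ and every $L$, some sequence of $L$ actions has $\|N_t-tz\|_\infty\le2D$ for all $t\le L$, and $\|N_L-Lz\|_z\le2dL$.*

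*Proof.* Take an infinite sequence for $z$ with error at most $D$. Each of its windows of length $L$ has the first property. Let $\zeta$ be a window's final error, distributed according to a subsequential limit of the empirical distributions of the windows. Then $\mathbb E\zeta=0$ and $z+\zeta/L\in P$.

For a random variable $\psi$ with $|\psi|\le1$, averaging with weights $(1\pm\psi)/2$ gives $\|\mathbb E[\psi\zeta]\|_z\le2L$.

On the span of the values of $\zeta$, take an Auerbach basis $(u_i)$ for the norm $u\mapsto\mathbb E|\langle u,\zeta\rangle|$. Its dual vectors $y_i$ have dual norm one, so each has the form $\mathbb E[\psi_i\zeta]$ with $|\psi_i|\le1$. Since $\zeta=\sum_i\langle u_i,\zeta\rangle y_i$, we get $\mathbb E\|\zeta\|_z\le2dL$. $\square$

In batch $j$, apply Observation 2 to $z_j=\bar x_j-\zeta_{j-k}/L_j$, and let $\zeta_j$ be the final error. Errors with negative index are zero.

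We show inductively that $z_j\in P$ and $\|\zeta_j\|_{\bar x_j}\le3dL_j$. This is immediate for $j<k$. For $j\ge k$,
$$\|\zeta_{j-k}\|_{\bar x_j}\le3dL_{j-k}/\gamma=L_j/2.$$
Thus both $z_j$ and $\bar x_j+2\zeta_{j-k}/L_j$ lie in $P$. It follows that $\bar x_j\in\frac23z_j+\frac13P$, which completes the induction.

Each batch error is cancelled exactly $k$ batches later. At any time, the counts differ from the cumulative sum of the points $\bar x_j\ge r$ by at most $k$ outstanding errors and one prefix error. Each has maximum norm at most $2D$. This proves both guarantees. $\square$

### Proof of Theorem 3

Write $\Delta(y)=\mathrm{OPT}-\langle\mu,y\rangle$, and define
$$\varepsilon_j=\max_{y\in P_r}\big(|\langle\hat\mu_j-\mu,y\rangle|-\Delta(y)/4\big)\ge0.$$
First-order optimality of $x_j$ gives, for every $y\in P_r$,
$$\eta_j\sum_{e\in E_+}\frac{y_e}{x_{j,e}}+\frac34\Delta(x_j)\le\eta_jd+\frac54\Delta(y)+2\varepsilon_j.\tag{4}$$

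Let $n_e$ be the number of pulls of arm $e$ in batch $j$. Put $\xi=\hat\mu_{j+1}-\mu$ and $\Gamma=\max_en_e\xi_e^2$. The actions are fixed at the start of the batch, so Hoeffding's inequality gives $\mathbb E\Gamma\le\ln(6d)$.

In all three cases, $L_jx_{j,e}/2\le n_e+D_0$. If $|\xi_e|>\Gamma/\nu_j$, then $n_e|\xi_e|\le\nu_j$. Therefore, for $e\in E_+$,
$$|\xi_e|\le\frac\Gamma{\nu_j}+\frac{\eta_j}{10x_{j,e}}.$$
Multiply by $y_e$, sum, and apply (4). This gives
$$\varepsilon_{j+1}\le m\Gamma/\nu_j+\eta_jd/10+\varepsilon_j/5.$$
Since $\varepsilon_0\le m$ and $L_{j+1}=2L_j$, this recursion and (4) at an optimal $y$ yield
$$R_j:=L_j\,\mathbb E\Delta(x_j)=O\big(\sqrt{mdL_j\ln(6d)}+dD_0\big).$$

By tracking, any prefix of batch $j$ has expected regret at most $L_j\mathbb E\Delta(\bar x_j)+dD_0$. Summing over $j\le\log_2T$ proves cases (a) and (b).

In case (c), we use $6d\le2^{k/4}/2$ to obtain
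$$L_j\mathbb E\Delta(\bar x_j)\le\sum_{0\le i\le j/k}(6d)^iR_{j-ik}=O\big(\sqrt{mdL_j\ln(6d)}+dD_0L_j^{1/4}\big),$$
and sum again. $\square$

### Proof of Proposition 4

Let $\pi_k$ match row $n$ to column $k$, each row $i<k$ to column $i$, and each row $k\le i<n$ to column $i+1$. Let $r$ be the average of $\pi_1,\dots,\pi_n$. These are the only perfect matchings in the support of $r$.

The support has fewer than $3n$ arms, so an $\alpha$-fair sequence makes at most $3n(\alpha+1)$ pulls outside it. Hence some $n$ consecutive actions are $\pi_{k_1},\dots,\pi_{k_n}$.

Row $i<n$ has two positive quotas, which sum to one. So the count of arm $(i,i+1)$ is always within $\alpha+1$ of $ti/n$. This arm belongs to $\pi_k$ exactly when $k\le i$.

It follows that every rectangle $[0,a]\times[0,b]\subseteq[0,1]^2$ contains $nab$ of the points $(s/n,k_s/n)$, up to an error of $2\alpha+4$. Schmidt's theorem [9] states that every set of $n$ points has error $\Omega(\log n)$ on some such rectangle. $\square$

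## 6 Related Work

Tracking fixed rates with one arm per round is the chairman assignment problem [10]. Mendoza-Cadena et al. [8] obtain error below one for matroids, and Arndt, Moseley and Pruhs [11] obtain constant error in polynomial time. The latter also work relative to the heaviest vertex of a convex decomposition, as we do in deducing Theorem 1. Neither paper involves learning.

Several of our tools adapt known ideas. Plain halving is folklore, and the hyperbolic cosine potential is Spencer's [12]. Step 1 of Lemma 3 is a greedy Steiner forest construction, as in [13]. Step 2 follows the iterated rounding of Jain [5] and Bansal [14]. The barrier learner is a form of inverse gap weighting, analyzed by epochs as in [15]. Russo and Wei [16] also use Schmidt's theorem for an ordering lower bound.

**Comparison with Patil et al. [1] and Li et al. [2]:** The fairness proof in [1] concerns one arm per round and quotas below $1/d$. The guarantee in [2] is asymptotic, but permits random availability of arms, which we do not consider. Theorem 2 holds on every sample path and for every feasible quota vector.

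**Comparison with switch scheduling:** For permutations, the lag is the service error of a crossbar switch without speedup [17, 18]. Scheduling a fixed Birkhoff decomposition gives $O(n^2)$. The recently announced Euclidean Steinitz theorem [19] would give $O(n^{3/2})$. Plain halving gives $O(\log T)$, which grows with the horizon. We know of no published horizon-free bound that is subpolynomial in $n$.

## 7 Discussion and Future Work

For matchings and other network action sets, the worst-case tolerance lies between $\Omega(\log d)$ and $(\log d)^{3/2+o(1)}$, and the upper bound is compatible with nearly minimax regret. The $\log\log d$ factors come only from the thin tree constant $\theta$.

The remaining factor $\sqrt{\log d}$ arises because each level is charged for all $O(\log d)$ of its bisections. Deciding whether this factor is necessary is the main question left open. It would also be useful to obtain Theorem 1 in polynomial time, and to determine whether the factor $\log d$ in Theorem 2(c) can be removed.
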